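# THE PRICE OF A SINGLE NORM IN SMOOTHED FUNCTIONAL PRINCIPAL COMPONENTS ANALYSIS

Claude

*Autonomous unpublished manuscript*

Silverman's method smooths all the functional principal components at once, by changing the norm in which they are orthonormal. We find, up to constant factors, how much accuracy is lost by making one norm serve several components. The curves are Gaussian and periodic. A fixed number of leading eigenvalues $\lambda_k$ are well separated and lie in a stated range, and their eigenfunctions obey nondecreasing roughness bounds $L_k$. The price of a method is the largest ratio, over these components, of its worst-case risk to the minimax risk. When the leading eigenvalues are at least twice a given bound on the rest of the spectrum, Silverman's method at its best smoothing parameter has price of order $\kappa^{4/25}$, where $\kappa=\max\lambda_kL_k/\min\lambda_kL_k$. No nonrandom Hilbert norm improves this order, nor does any norm diagonal in the Fourier basis, even one chosen with knowledge of the data and of the truth. For a common roughness bound we also find the optimal order when the components may be weak. There the second-derivative norm can be beaten by a power of the sample size. Under the same common bound, one fixed penalty subtracted from the variance, in the manner of Rice and Silverman, has bounded price.

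*Key words and phrases.* Functional data analysis, lower bound, minimax risk, PCA, roughness penalty, smoothing parameter.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent random curves, and suppose that the first few eigenfunctions of their covariance operator are to be estimated. There are two classical ways of bringing in a roughness penalty. Rice and Silverman (1991) subtract it from the variance that is being maximized, and Silverman (1996) adds it to the squared norm. A principal argument for the second method is that one smoothing parameter appears to suit all the components of interest, whereas the first calls for a decreasing sequence of parameters. Silverman supported this by practical experience and, in his Section 6.4, by a formal expansion, which he compared with that of Pezzulli and Silverman (1993).

The asymptotic theory of the method has since been extended by Qi and Zhao (2011) and by Lakraj and Ruymgaart (2017). Huang, Shen and Buja (2008) modified it to give each component its own parameter, and Zhao, Haghbin, Sanders and Maadooliat (2026) report simulations in which a shared parameter is a handicap. Minimax rates for eigenfunctions of discretely observed curves are given by Hall, Müller and Wang (2006) and by Yan and Yao (2026), who point out that the best tuning generally depends on the component. We know of no previous lower bound on the cost of sharing a norm.

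In this paper the order of that cost is determined. For one linear filter applied to two signals, the question reduces to a familiar balance of bias and variance. A norm is harder to deal with, because it need not be diagonal in any convenient basis, it may be chosen from the data, and it enters the estimate nonlinearly. The nonlinearity changes the answer. For strong components we prove that Silverman's norm is of the best possible order, though it is not in general rate optimal. For weak components, a different norm exploits the nonlinearity and gives each component the right amount of smoothing without any tuning. When the components share a roughness bound, the comparison between the two classical methods is reversed: it is the subtractive method that can always manage with one penalty.

Section 2 fixes notation, and Section 3 contains the assumptions and the theorems. The upper bounds are proved in Section 4 and the lower bounds in Section 5. An example with two components is discussed in Section 6.

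## 2. Notation and background.

The curves are centred Gaussian elements of $L^2[0,1]$. Their covariance operator $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\gamma_1,\gamma_2,\dots$. The sample covariance is $\hat\Gamma=n^{-1}\sum X_i\otimes X_i$. We write $(\cdot,\cdot)$ for the $L^2$ inner product, and $\|\cdot\|$ for both the $L^2$ norm and the operator norm.

Periodic boundary conditions are used throughout. Let $\phi_1=1,\phi_2,\phi_3,\dots$ be the real Fourier basis in order of frequency, and put $f_\nu=(f,\phi_\nu)$. The roughness of $f$ is

$$[f,f]=\int f''^2=\sum_\nu q_\nu f_\nu^2,\qquad q_\nu=(2\pi\lfloor\nu/2\rfloor)^4 .$$

Thus $q_1=0$, and $\nu^4\le q_\nu\le\pi^4\nu^4$ for $\nu\ge2$. An operator is called *diagonal* if it is diagonal in this basis, and $Q$ is the diagonal operator with entries $q_\nu$.

A *norm method* is specified by a bounded nonnegative self-adjoint operator $T$. Let $a_1,a_2,\dots$ be orthonormal eigenvectors of $T^{1/2}\hat\Gamma T^{1/2}$, with eigenvalues $\tilde\lambda_1\ge\tilde\lambda_2\ge\cdots$. The estimates are $f_k=T^{1/2}a_k$, and they satisfy

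$$T\hat\Gamma f_k=\tilde\lambda_kf_k,\qquad (f_k,\hat\Gamma f_k)=\tilde\lambda_k,\qquad (f_j,\hat\Gamma f_k)=0\quad(j\ne k).\tag{1}$$

They successively maximize the sample variance subject to orthonormality in the inner product $(f,T^{-1}g)$. *Silverman's method* is the case $T=(I+\alpha Q)^{-1}$ with $\alpha\ge0$. Singular $T$ are allowed, so that projection onto a finite basis is included.

A *subtractive method* takes $f_k$ to be the $k$th eigenfunction of $\hat\Gamma-A$, where $A$ is diagonal with entries $0\le A_\nu\to\infty$. The choice $A=\alpha Q$ is the Rice–Silverman method with one parameter for all components.

Only the direction of an estimate matters, and our loss is

$$\sin^2(f,\gamma)=1-(f,\gamma)^2/\|f\|^2,$$

taken to be 1 if $f=0$. This is the quantity that tends to zero in Silverman's consistency theorem.

We shall use the following consequence of Corollary 2 of Koltchinskii and Lounici (2017). If $\hat\Sigma$ is the sample covariance of $n$ independent centred Gaussian elements of a separable Hilbert space, with covariance $\Sigma$, then for an absolute constant $C$,

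$$\mathbb E\|\hat\Sigma-\Sigma\|^2\le C\{\|\Sigma\|\operatorname{tr}\Sigma/n+(\operatorname{tr}\Sigma/n)^2\}.\tag{2}$$

## 3. What does a single norm cost?

### 3.1. *Assumptions and a benchmark.*

For a fixed $\Gamma$, an eigenfunction with a simple eigenvalue is estimated with risk $O(n^{-1})$ without any smoothing. Smoothing affects the order of the risk when the curves carry a great deal of local variability. We therefore work with finite-sample risks over a class in which the trace of $\Gamma$ is finite but not uniformly bounded. This is a different regime from that of Silverman's expansions, which hold $\Gamma$ fixed.

Fix $m\ge2$. Given $\lambda_1>\dots>\lambda_m>1$ and $L_1,\dots,L_m$, let $\mathcal G$ be the class of all trace-class covariance operators that have these leading eigenvalues and satisfy

$$\lambda_{m+1}\le1,\qquad[\gamma_k,\gamma_k]\le L_k\quad(k\le m).$$

The first condition sets the unit of variance. Define

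$$\ell_k=\lambda_k-1,\qquad\delta_k=\frac{\ell_k}{\lambda_k},\qquad\varepsilon_k=\frac{\lambda_k}{n\ell_k^2}=\frac1{n\lambda_k\delta_k^2},$$

$$J_k=(L_k/\varepsilon_k)^{1/5},\qquad r_k=J_k\varepsilon_k=L_kJ_k^{-4}.$$

A component is *weak* when $\delta_k$ is small. The quantity $\varepsilon_k$ is the usual noise level of a spiked covariance model, and $J_k$ is the number of Fourier coefficients of $\gamma_k$ worth estimating.

The following assumptions are in force throughout.

1. The eigenvalues satisfy $\ell_k\ge2\ell_{k+1}$ for $k<m$, and $\lambda_1\le n^{1/4}$.
2. The roughness bounds satisfy $2\pi^4m^4\le L_1\le\dots\le L_m\le n$.
3. The last component satisfies $r_m\le1$.

Constants $c,C>0$ may change from line to line, and depend only on $m$ unless otherwise stated. The assumptions imply that $\varepsilon_k$ and $r_k$ increase with $k$, and that

$$1\le J_k\le n^{9/20},\qquad\lambda_k\le2J_k.\tag{3}$$

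For the last inequality, note that $\lambda_k\ge2$ gives $J_k^5\ge n\lambda_k/4\ge\lambda_k^5/4$.

**LEMMA 1.** *For each $k\le m$,*

$$cr_k\le\inf_f\sup_{\Gamma\in\mathcal G}\mathbb E\sin^2(f,\gamma_k)\le Cr_k,$$

*where the infimum is over all estimators. The upper bound is attained by Silverman's method with smoothing parameter*

$$\alpha_k=\delta_kJ_k^{-4}=(n\lambda_kL_k)^{-4/5}\delta_k^{-3/5}.\tag{4}$$

This benchmark is of a standard kind; compare Birnbaum, Johnstone, Nadler and Paul (2013) for sparse eigenvectors. It leads us to define the *price* of a method with estimates $f_1,\dots,f_m$ as

$$\max_{k\le m}\ r_k^{-1}\sup_{\Gamma\in\mathcal G}\mathbb E\sin^2(f_k,\gamma_k).$$

The price is bounded exactly when all $m$ components are estimated at their minimax rates.

### 3.2. *Statement of the theorems.*

We call a norm method *permitted* if it is of one of two kinds.

(a) The operator $T$ is nonrandom. It may depend on $n$, the $\lambda_k$ and the $L_k$, and need not be diagonal.

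(b) The operator $T$ is diagonal, and its entries are arbitrary measurable functions of the data.

Kind (b) includes cross-validation and every other rule for selecting $\alpha$, the order of the penalty or a frequency cutoff.

**THEOREM 1.** *Suppose that $\lambda_m\ge2$, and let*

$$\kappa=\max_k\lambda_kL_k\big/\min_k\lambda_kL_k .$$

*Silverman's method with a suitable nonrandom $\alpha$ has price at most $C\kappa^{4/25}$. Every permitted norm method has price at least $c\kappa^{4/25}$.*

In the next two theorems the components may be weak.

**THEOREM 2.** *Suppose that $L_1=\dots=L_m=L$, and allow constants to depend on $L$. Define*

$$P_1=\max_{k\le m}\Big(\frac{\lambda_1}{\lambda_k}\Big)^{4/25}\Big(\frac{\delta_k}{\delta_1}\Big)^{2/25},\qquad P_2=\Big(\frac{\lambda_1}{\lambda_m}\Big)^{4/25}\Big(\frac{\delta_1}{\delta_m}\Big)^{3/25}.$$

(i) *Every permitted norm method has price at least $cP_1$, and some nonrandom diagonal norm has price at most $CP_1$.*

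(ii) *Silverman's method with a suitable nonrandom $\alpha$ has price at most $CP_2$. If $P_2r_m\le1$, its price is at least $cP_2$ however $\alpha$ is chosen from the data.*

(iii) *If $\lambda_1\le2$, the squared norm $\|f\|^2+n^{-1/2}\sum\nu^{5/2}f_\nu^2$ has price at most $C$.*

**THEOREM 3.** *Suppose that $L_1=\dots=L_m=L$, and allow constants to depend on $L$. The subtractive method with*

$$A_\nu=(\nu^5/n)^{1/2}+\nu^5/n\tag{5}$$

*has price at most $C$. If $\lambda_m\ge2$, the Rice–Silverman method with a suitable common parameter has price at most $C(\lambda_1/\lambda_m)^{1/25}$.*

**REMARKS.** (i) Component $k$ contributes $\lambda_k[\gamma_k,\gamma_k]$ to the expected roughness of a curve. By Theorem 1, one smoothing parameter serves all the strong components at their minimax rates if and only if the bounds on these contributions are of the same order.

(ii) For methods of kind (b), the proofs give more. Once $\kappa$, $P_1$ or $P_2$ exceeds a constant, the corresponding lower bound holds at a single covariance $\Gamma$, and the entries of $T$ may depend on $\Gamma$ as well as on the data.

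(iii) Data-dependent norms have to be restricted in some way. If $g_1,\dots,g_m$ are any functions with orthogonal nonzero vectors of sample scores, then $T=\sum c_k\,g_k\otimes g_k$, for suitable $c_k>0$, returns those functions as its estimates.

(iv) Neither the norm in Theorem 2(iii) nor the penalty (5) involves the leading eigenvalues. The former is a Sobolev norm of order $5/4$, although the eigenfunctions have two derivatives. The latter does use the unit of variance, since subtractive methods are not scale invariant.

## 4. Upper bounds.

### 4.1. *The effective penalty.*

The two types of method can be treated together. Let $A$ and $B$ be nonrandom, diagonal and nonnegative, and consider

$$(\hat\Gamma-A)f=\tilde\lambda(I+B)f.$$

Either $A=0$, which gives the norm method $T=(I+B)^{-1}$, or $B=0$ and the method is subtractive. Fix $k$, and define the *effective penalty* on component $k$ by

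$$M=(A+\lambda_kB)/\ell_k .$$

Informally, if the rest of the spectrum is flat at level 1, the $k$th estimate behaves like the output of the filter $(I+M)^{-1}$. For a norm method $M=B/\delta_k$, so strong components are all smoothed alike and weak ones more heavily. For a subtractive method $M=A/\ell_k$, which distinguishes components of every strength.

**PROPOSITION 1.** *Let*

$$\beta^2=L_k\sup_\nu\nu^{-4}\min(M_\nu^2,M_\nu,\delta_k^{-1}),\qquad N=\sum_\nu(1+M_\nu)^{-1}.$$

*Then $\mathbb E\sin^2(f_k,\gamma_k)\le C\{\beta^2+\varepsilon_k(\lambda_k+N)\}$ for every $\Gamma\in\mathcal G$.*

The proof measures $\hat\Gamma-\Gamma$ in a norm weighted by the spectral gaps, an idea familiar from relative perturbation theory [see Jirak and Wahl (2020)].

**PROOF.** We drop the subscript $k$ from $\lambda,\ell,\delta$ and $\varepsilon$. Since the loss is at most 1, we may assume that $\beta$ is below a small constant and that $\varepsilon(\lambda+N)\le1$. Let $\mathcal D$ be the space on which $\|x\|_M^2=\|x\|^2+(x,Mx)$ is finite. Let $\mathcal W$ be the orthogonal complement of $\gamma_1,\dots,\gamma_k$. On $\mathcal W$, the operator $D=(\lambda-\Gamma)/\ell$ satisfies $1/2\le D\le1/\delta$.

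For $|z-\lambda|\le\ell/4$, put $D_z=(z-\Gamma)/\ell$ on $\mathcal W$ and $M_z=(A+zB)/\ell$. These lie between one half and three halves of $D$ and $M$, respectively.

*Coordinates.* Let $\Pi$ be the projection onto the frequencies at which $M_\nu\le1/\delta$. For $i\le k$ we have $\sum_\nu\nu^4(\gamma_i,\phi_\nu)^2\le2L_k$. The definition of $\beta$ and the Cauchy–Schwarz inequality therefore give

$$\|\gamma_i-\Pi\gamma_i\|^2\le2\delta\beta^2,\qquad|(y,M_z\Pi\gamma_i)|\le C\beta\|y\|_M\quad(y\in\mathcal D).$$

The $k\times k$ matrix with entries $(\Pi\gamma_i,\gamma_j)$ is within $C\delta\beta^2$ of the identity. Inverting it, we obtain linear combinations $\bar\gamma_1,\dots,\bar\gamma_k\in\mathcal D$ of the $\Pi\gamma_i$ that are biorthogonal to $\gamma_1,\dots,\gamma_k$. They satisfy

$$\bar\gamma_i-\gamma_i\in\mathcal W,\qquad\|\bar\gamma_i-\gamma_i\|^2\le C\delta\beta^2,\qquad|(y,M_z\bar\gamma_i)|\le C\beta\|y\|_M.\tag{6}$$

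Taking $y=\bar\gamma_i$ and $z=\lambda$ shows that $\|\bar\gamma_i\|_M\le C$.

Every $x\in\mathcal D$ can be written as $x=\sum_{i\le k}\xi_i\bar\gamma_i+v$, where $\xi_i=(x,\gamma_i)$ and $v\in\mathcal D\cap\mathcal W$. Define a Hilbert norm on $\mathcal D$ by

$$\|x\|_*^2=\sum_{i\le k}(\ell_i/\ell)\xi_i^2+(v,(D+M)v).$$

The orthogonal projection of $x$ onto $\mathcal W$ is $v+d$, where $d=\sum\xi_i(\bar\gamma_i-\gamma_i)$. By (6),

$$\tfrac12\|d\|^2\le(d,Dd)\le C\beta^2\|x\|_*^2.\tag{7}$$

Consider the form $F_z(x,x')=\ell^{-1}(x,\{\hat\Gamma-A-z(I+B)\}x')$. We can write

$$F_z(x,x')=\sum_{i\le k}\frac{\lambda_i-z}{\ell}\,\xi_i\xi_i'-(v,(D_z+M_z)v')+R_z(x,x').\tag{8}$$

The remainder collects the terms in $D_z$ that involve $d$ or $d'$, the terms in $M_z$ that involve a $\bar\gamma_i$, and the sampling error. By (6) and (7), $|R_z(x,x')|\le\omega\|x\|_*\|x'\|_*$, where, for a suitable constant $C_1\ge1$,

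$$\omega=C_1\beta+\ell^{-1}\sup_{\|x\|_*,\|x'\|_*\le1}|(x,(\hat\Gamma-\Gamma)x')|.$$

*The eigenvalue and the eigenfunction.* Suppose that $\omega\le1/8$. For $i<k$, Assumption 1 gives $\lambda_i-z\ge3\ell_i/8$. At $z=\lambda-\ell/4$, the form (8) is therefore positive on the span of $\bar\gamma_1,\dots,\bar\gamma_k$. At $z=\lambda+\ell/4$, it is negative on the subspace $\xi_1=\dots=\xi_{k-1}=0$. By the min–max principle, $|\tilde\lambda_k-\lambda|\le\ell/4$.

Now set $z=\tilde\lambda_k$. Write $f_k=\xi_k\bar\gamma_k+u+v$ with $u=\sum_{i<k}\xi_i\bar\gamma_i$, and let $s=\|u+v\|_*=\|u-v\|_*$. Since $F_z(f_k,u-v)=0$, equation (8) gives

$$s^2/4\le\omega(s+|\xi_k|)s,$$

so that $s\le8\omega|\xi_k|$. Together with (7), this yields $\|f_k-\xi_k\gamma_k\|\le C\omega|\xi_k|$. Hence

$$\sin^2(f_k,\gamma_k)\le C\omega^2,\tag{9}$$

and this holds trivially if $\omega>1/8$.

*The sampling error.* The functional $x\mapsto(X_1,x)$ is represented by a Gaussian element of $(\mathcal D,\|\cdot\|_*)$, whose covariance $\Sigma$ has quadratic form $(x,\Gamma x)$. The supremum in the definition of $\omega$ is $\|\hat\Sigma-\Sigma\|$. Because $\lambda_i\le\lambda\ell_i/\ell$ for $i\le k$,

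$$(x,\Gamma x)\le\sum_{i\le k}\lambda_i\xi_i^2+\lambda\|v+d\|^2\le C\lambda\|x\|_*^2 .$$

Thus $\|\Sigma\|\le C\lambda$, and the span of the $\bar\gamma_i$ contributes at most $C\lambda$ to the trace. Its orthogonal complement for $\|\cdot\|_*$ is $\mathcal D\cap\mathcal W$, on which

$$(v,\Gamma v)\le\|v\|^2+\lambda\sum_{k<i\le m}(v,\gamma_i)^2,\qquad\|v\|_*^2\ge\tfrac12\|v\|_M^2 .$$

The trace of $\|\cdot\|^2$ relative to $\|\cdot\|_M^2$ is $N$, so $\operatorname{tr}\Sigma\le C(\lambda+N)$. By (2),

$$\mathbb E\omega^2\le C\{\beta^2+\varepsilon(\lambda+N)+\delta^2\varepsilon^2(\lambda+N)^2\}.$$

The third term is at most the second, and the result follows from (9). □

### 4.2. *Choosing the penalty.*

Suppose that $H$ and $h$ are such that

$$\min(M_\nu^2,M_\nu,\delta_k^{-1})\le C(\nu/H)^4\ \text{ for all }\nu,\qquad M_\nu\ge(\nu/h)^2\ \text{ for }\nu\ge\max(h,2).\tag{10}$$

Then $N\le C(1+h)$, and Proposition 1 and (3) give

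$$r_k^{-1}\sup_{\mathcal G}\mathbb E\sin^2(f_k,\gamma_k)\le C\{1+(J_k/H)^4+h/J_k\}.\tag{11}$$

All our upper bounds follow from this inequality.

*Silverman's norm.* Here $M=\alpha Q/\delta_k$, and (10) holds with $H=h=(\delta_k/\alpha)^{1/4}$. The right side of (11) becomes

$$C\{1+\alpha/\alpha_k+(\alpha_k/\alpha)^{1/4}\}.$$

Taking $\alpha=\alpha_k$ gives the upper bound in Lemma 1. Taking $\alpha=(\min\alpha_k)^{4/5}(\max\alpha_k)^{1/5}$ gives price at most $C(\max\alpha_k/\min\alpha_k)^{1/5}$. By (4), this proves the upper bounds in Theorem 1 and Theorem 2(ii).

*The Rice–Silverman penalty.* The same calculation applies with $\lambda_k\alpha_k$ in place of $\alpha_k$. The extra factor $\lambda_k$ is the one Silverman observed in his expansions. If the $L_k$ are equal and $\lambda_m\ge2$, then $\lambda_k\alpha_k$ is of order $(nL)^{-4/5}\lambda_k^{1/5}$. This gives the second assertion of Theorem 3.

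*The norm of order $5/4$.* If $B_\nu=n^{-1/2}\nu^{5/2}$, then $M_\nu=(\nu/H)^{5/2}$ with $H=(n\delta_k^2)^{1/5}$, and (10) holds with $h=H$. Since $J_k/H=(\lambda_kL)^{1/5}$, Theorem 2(iii) follows.

*The penalty* (5). Put $H=h=\varepsilon_k^{-1/5}$ and $x=\nu/H$. Then

$$M_\nu=\lambda_k^{-1/2}x^{5/2}+\delta_kx^5 .$$

As $\lambda_k^{-1/2}+\delta_k\ge1$, we have $M_\nu\ge x^2$ for $x\ge1$. For the other half of (10), note that $M_\nu^2\le4x^4$ if $x\le1$, that $M_\nu\le2x^4$ if $1\le x\le1/\delta_k$, and that $1/\delta_k\le x^4$ otherwise. Since $J_k/H=L^{1/5}$, Theorem 3 is proved.

*The best norm.* Let $\theta_k=\lambda_k\delta_k^{-1/2}$, so that $P_1=\max_k(\theta_1/\theta_k)^{4/25}$. The function $\lambda^{3/2}(\lambda-1)^{-1/2}$ decreases on $(1,3/2]$ and increases thereafter. Hence, for $i\le k$,

$$\theta_i\le\max(\theta_1,\theta_k)\le P_1^{25/4}\theta_k.\tag{12}$$

Set $H_i=J_iP_1^{-1/4}$ and

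$$B_\nu=\min_{i\le m}\ \delta_i\max\{(\nu/H_i)^2,(\nu/H_i)^4\}.$$

We check (10) for component $k$ with $H=H_k$ and $h=P_1J_k$. The first condition follows by taking $i=k$ in the minimum. For the second, we bound each term of the minimum from below.

The quantity $\delta_iJ_i^{-2}$ equals $(nL\theta_i)^{-2/5}$. For $i\le k$, (12) therefore gives $\delta_iH_i^{-2}\ge\delta_kh^{-2}$. For $i>k$ and $\nu\ge h$, the fact that $\alpha_i\ge\alpha_k$ gives

$$\delta_i(\nu/H_i)^4\ge\alpha_i\nu^4\ge\delta_k(\nu/J_k)^4\ge\delta_k(\nu/h)^2 .$$

Thus (10) holds, and (11) gives the upper bound in Theorem 2(i).

## 5. Lower bounds.

### 5.1. *The benchmark.*

Let $V$ be the span of finitely many Fourier functions, and let $\Pi_V$ be the projection onto it. All our lower bounds use operators of the form

$$\Gamma=\Pi_V+\sum_{i\le m}\ell_i\,\gamma_i\otimes\gamma_i,\tag{13}$$

with orthonormal $\gamma_i\in V$. Such an operator belongs to $\mathcal G$ provided the roughness bounds hold. Write $V_p$ for the span of $\phi_1,\dots,\phi_p$. Every unit vector in $V_m$ has roughness at most $L_1/2$.

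**PROOF OF THE LOWER BOUND IN LEMMA 1.** Let $K=\lceil J_k\rceil$, $V=V_{m+K}$ and $\gamma_i=\phi_i$ for $i\ne k$. For signs $\sigma_\nu$, let

$$\gamma_k=(1-Kb^2)^{1/2}\phi_k+b\sum_{\nu=m+1}^{m+K}\sigma_\nu\phi_\nu,\qquad b^2=c_0\varepsilon_k .$$

For small $c_0$ we have $Kb^2\le1/4$ and $[\gamma_k,\gamma_k]\le L_k$. If $\gamma_k$ and $\gamma_k'$ differ in one sign, the Kullback–Leibler divergence between the laws of the sample is

$$\sin^2(\gamma_k,\gamma_k')/(2\varepsilon_k)\le2c_0\le1/2.$$

By Assouad's lemma [Tsybakov (2009), Theorem 2.12], any estimator of the signs then makes at least $K/4$ errors in expectation, for some $\sigma$.

Normalize an estimate $f$ so that $\|f\|=1$ and $(f,\phi_k)\ge0$. Then $(f,\gamma_k)\ge-1/2$, so $\|f-\gamma_k\|^2\le4\sin^2(f,\gamma_k)$. Each coefficient of the wrong sign contributes at least $b^2$ to $\|f-\gamma_k\|^2$. The maximal risk is therefore at least $Kb^2/16\ge cr_k$. □

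### 5.2. *Two components in conflict.*

**PROPOSITION 2.** *Let $j\ne k$, and suppose that $j=1$ or $\lambda_m\ge2$. Let $P>0$ satisfy $Pr_{\max(j,k)}\le1$.*

(i) *If $P^5\le(\delta_k/\delta_j)^2(J_j/J_k)^4$, every permitted norm method has price at least $cP$.*

(ii) *If $j=1$ and $P^5\le(\delta_k/\delta_1)(J_1/J_k)^4$, Silverman's method has price at least $cP$ however $\alpha$ is chosen from the data.*

The remaining assertions of the theorems follow from this proposition. In each case, if the two indices coincide, Lemma 1 suffices.

For Theorem 1, let $j$ maximize and $k$ minimize $\lambda_iL_i$, and take $P=c\kappa^{4/25}$. Here $1/2\le\delta_i\le1$ and $J_i^5=n\lambda_iL_i\delta_i^2$. Also $\kappa\le n^{5/4}$ and $r_m\le2n^{-3/5}$, so part (i) applies.

For Theorem 2(i), let $j=1$ and let $k$ attain the maximum in $P_1$. If $P_1>1$, then $\lambda_1>3/2$, and so $\theta_1\le3^{1/2}n^{1/4}$. Since $\theta_k^4\ge n\varepsilon_k$, we have $P_1\le2\varepsilon_k^{-1/25}$, and hence $P_1r_k\le2L^{1/5}$. Part (i) applies with $P=P_1/(2L^{1/5})$.

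For Theorem 2(ii), use part (ii) with $k=m$ and $P=P_2$.

### 5.3. *Proof of Proposition 2.*

*General structure.* We suppose that the price is much less than $P$. Accuracy for component $j$ will force $T$ to be nearly a multiple of the identity on about $PJ_k$ frequencies. The noise at those frequencies must then appear in the estimate of component $k$, which gives a contradiction. The only properties of the estimates that we use are those in (1).

*Preliminaries.* Suppose that the price is at most $\eta^2P/(10m)$, where $\eta$ is a small constant to be chosen. By Lemma 1 we may assume that $P\ge P_0$, where the large constant $P_0\ge\eta^{-2}$ is chosen after $\eta$. This is the only use of Lemma 1 in the proof, which accounts for Remark (ii). The constants $c$ and $C$ below depend on neither $\eta$ nor $P_0$.

Let

$$K=\lceil PJ_k\rceil,\qquad p=m+K,\qquad\mathcal B=\{m+1,\dots,p\}.$$

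In every case covered by the proposition, $\delta_k\le2\delta_j$. The hypotheses therefore imply that $P_0\le K\le CJ_j$ and $K\varepsilon_k\le2$.

Consider any $\Gamma\in\mathcal G$ of the form (13) with $V\supset V_p$ and $\dim V\le p+1$. The data lie in $V$. If we replace $T$ by $\Pi_VT\Pi_V$ and $f_i$ by $\Pi_Vf_i$, then (1) is preserved and no loss increases. We therefore work entirely in $V$. There

$$\hat\Gamma=\Gamma^{1/2}(I+E)\Gamma^{1/2},$$

where $I+E$ is the sample covariance of $n$ standard normal vectors.

Let $\Pi_l$ be the projection perpendicular to $\gamma_1,\dots,\gamma_{l-1}$. We have

$$\mathbb E\|\Pi_{j+1}\Gamma^{1/2}E\gamma_j\|^2=n^{-1}\operatorname{tr}(\Pi_{j+1}\Gamma)\le C(K+\lambda_j)/n\le C\lambda_j\delta_j^2r_j .$$

By (2) and Markov's inequality, with probability at least $0.9$,

$$\|E\|\le\zeta:=C(K/n)^{1/2},\qquad\|\Pi_{j+1}\Gamma^{1/2}E\gamma_j\|^2\le C\lambda_j\delta_j^2r_j.\tag{14}$$

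Because $P_0\le K\le Cn^{9/20}$, we can make $\zeta$ as small as we wish by increasing $P_0$. We also have

$$\zeta\le C\delta_k\le C\delta_j,\qquad\zeta^4\le Cr_j.\tag{15}$$

The first inequality is immediate if $\lambda_k\ge2$, and otherwise follows from $K/n=K\varepsilon_k\lambda_k\delta_k^2$. The last follows from $(J_j/n)^2=r_jJ_j\lambda_j\delta_j^2/n\le r_j$.

By Markov's inequality again, with probability at least $0.9$ every loss $\sin^2(f_i,\gamma_i)$, $i\le m$, is at most $\eta^2Pr_i$. We can then rescale the estimates so that, for $i\le\max(j,k)$,

$$f_i=\gamma_i+e_i,\qquad e_i\perp\gamma_i,\qquad\|e_i\|^2\le2\eta^2Pr_i\le2\eta^2.\tag{16}$$

Call an outcome *good* if (14) and (16) hold. At a good outcome $\hat\Gamma$ is invertible on $V$, so the corresponding $\tilde\lambda_i$ are positive. Write $\bar e_l=\max_{i\le l}\|e_i\|$.

The first lemma shows that the large variances of earlier components cannot magnify these errors.

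**LEMMA 2.** *At a good outcome, for $l\le\max(j,k)$,*

$$\Gamma^{1/2}f_l=\lambda_l^{1/2}(\gamma_l+w_l),$$

*where $\|w_1\|\le\|e_1\|$ and $\|w_l\|\le C(\bar e_l+\zeta)$. Moreover, $|(\hat\Gamma f_l,\gamma_i)|\le C\lambda_l\|e_i\|$ for $i<l$.*

**PROOF.** Put $g=\lambda_l^{-1/2}\Gamma^{1/2}f_l$, $h=(I+E)g$ and $y=\hat\Gamma f_l/\lambda_l=\lambda_l^{-1/2}\Gamma^{1/2}h$. For $i<l$, (1) gives $(y,f_i)=0$, and so $|(y,\gamma_i)|\le\|e_i\|\|y\|$. For small $\eta$ and $\zeta$ it follows that

$$\|y\|\le2\|\Pi_ly\|\le2\|h\|\le3\|g\|.$$

On the other hand, $\|g\|^2/2\le(g,h)=(f_l,y)\le6\|g\|$. Thus $\|g\|\le12$ and $\|y\|\le36$, which proves the last assertion.

For $i<l$ we now have $|(h,\gamma_i)|\le|(y,\gamma_i)|\le36\|e_i\|$, and hence $|(g,\gamma_i)|\le36\|e_i\|+12\zeta$. Finally, $\Pi_lg-\gamma_l=\lambda_l^{-1/2}\Pi_l\Gamma^{1/2}e_l$ has norm at most $\|e_l\|$. □

**LEMMA 3.** *At a good outcome there are $t>0$ and $d\in V$ such that*

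$$T(f_j+d)=tf_j,\qquad\|d\|\le C\eta\,\delta_j(Pr_j)^{1/2}.\tag{17}$$

**PROOF.** Let $y=\hat\Gamma f_j/\lambda_j$ and $\mu=1+(\gamma_j,E\gamma_j)$, so that $|\mu-1|\le\zeta$. By Lemma 2,

$$\begin{aligned}\Pi_j(y-\mu f_j)={}&\lambda_j^{-1}\Pi_j(\Gamma-\lambda_j)e_j-(\mu-1)\Pi_je_j\\&+\lambda_j^{-1/2}\Pi_{j+1}\Gamma^{1/2}E\gamma_j+\lambda_j^{-1/2}\Pi_j\Gamma^{1/2}Ew_j.\end{aligned}$$

On the range of $\Pi_j$ we have $1\le\Gamma\le\lambda_j$. The four terms therefore have norms at most $\delta_j\|e_j\|$, $\zeta\|e_j\|$, $C\delta_jr_j^{1/2}$ and $\zeta\|w_j\|$.

If $j=1$, then $\Pi_j=I$ and $\|w_j\|\le\|e_j\|$. If $j>1$, then $\delta_j\ge1/2$ by hypothesis, and by Lemma 2 the components of $y-\mu f_j$ along $\gamma_1,\dots,\gamma_{j-1}$ are at most $C\bar e_j$. In both cases (15) gives

$$\|y-\mu f_j\|\le C\delta_j(\bar e_j+r_j^{1/2})\le C\eta\,\delta_j(Pr_j)^{1/2}.$$

Take $d=y/\mu-f_j$ and $t=\tilde\lambda_j/(\mu\lambda_j)$. □

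Suppose that $Tv=\tau v$ and $(f_j,v)\ne0$. Taking the inner product of (17) with $v$ shows that $\tau>0$ and

$$t/\tau-1=(d,v)/(f_j,v).\tag{18}$$

*The norm is nearly flat.* We apply (18) with three choices of $\gamma_j$. For part (i), put

$$a=c_0(\delta_j/\delta_k)(Pr_j)^{1/2}.$$

The hypothesis of part (i) gives $a^2\le c_0^2L_j(PJ_k)^{-4}$. If $j=1$, this is at most $c_0^2r_k\le c_0^2$. If $\lambda_m\ge2$, then $a\le2c_0$ directly. We can therefore fix $c_0$, depending only on $m$, so that $a\le1/4$ and $a^2q_p\le L_j/2$. At a good outcome, (16) and (17) become

$$\|e_j\|\le C\eta a,\qquad\|d\|\le C\eta\,\delta_ka.\tag{19}$$

*Case* 1: *$T$ is nonrandom.* Take $V=V_p$. Let $v$ and $v'$ be orthonormal eigenvectors for the largest and smallest eigenvalues of $T$ on $V$. Choose their signs so that $(v,\phi_1)\ge0$ and $(v',\phi_1)\ge0$. Let $\gamma_j$ be the unit vector in the direction of $\phi_1+a(v+v')$, and choose the other $\gamma_i$ orthonormal in $V_m\cap\gamma_j^\perp$. Then $[\gamma_j,\gamma_j]\le2a^2q_p\le L_j$, and both $(\gamma_j,v)$ and $(\gamma_j,v')$ are at least $a/2$.

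Fix one good outcome. For small $\eta$, (18) and (19) give $|t/\tau-1|\le\delta_k/4$ for the two extreme eigenvalues $\tau$, and hence for all the eigenvalues. Thus there is a nonrandom $t>0$ such that

$$\|tT^{-1}-I\|\le\delta_k/4\quad\text{on }V_p.\tag{20}$$

This is a property of $T$ alone. For the rest of Case 1 we change to the covariance (13) with $V=V_p$ and $\gamma_i=\phi_i$ for all $i$.

*Case* 2: *$T$ is diagonal, with arbitrary entries $\tau_\nu$.* Take $V=V_p$ and

$$\gamma_j=\Big(\frac{1-a^2}{m}\Big)^{1/2}\sum_{\nu\le m}\phi_\nu+\frac a{K^{1/2}}\sum_{\nu\in\mathcal B}\phi_\nu,$$

with the other $\gamma_i$ orthonormal in $V_m\cap\gamma_j^\perp$. At a good outcome, let $G$ be the set of $\nu\le p$ for which

$$|(e_j,\phi_\nu)|\le(\gamma_j,\phi_\nu)/2\quad\text{and}\quad|(d,\phi_\nu)|\le\delta_k(\gamma_j,\phi_\nu)/8 .$$

By (19), at most $C\eta^2K$ members of $\mathcal B$ are excluded, and for small $\eta$ no $\nu\le m$ is excluded. Using (18), we obtain

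$$\{1,\dots,m\}\subset G,\qquad|G\cap\mathcal B|\ge0.9K,\qquad|t/\tau_\nu-1|\le\delta_k/4\quad(\nu\in G).\tag{21}$$

*Case* 3: *part* (ii). Here $\tau_\nu=(1+\alpha q_\nu)^{-1}$ and $j=1$. Let $H=J_1P^{-1/4}$. The hypothesis says that $(PJ_k)^4\le(\delta_k/\delta_1)H^4$. Hence $p'=m+1+\lceil H\rceil$ exceeds $p$, and $q_p/q_{p'}\le C\delta_k/\delta_1$.

Let $V$ be spanned by $V_p$ and $\phi_{p'}$, let $\gamma_i=\phi_i$ for $i>1$, and let

$$\gamma_1=(1-a^2)^{1/2}\phi_1+a\phi_{p'},\qquad a=c_0(Pr_1)^{1/2}=c_0L_1^{1/2}H^{-2}.$$

For small $c_0$ this covariance lies in $\mathcal G$. At a good outcome $\|e_1\|\le C\eta a$ and $\|d\|\le C\eta\delta_1a$. Applying (18) to $\phi_1$ and $\phi_{p'}$ gives

$$|t-1|\le C\eta\delta_1,\qquad|t(1+\alpha q_{p'})-1|\le C\eta\delta_1 .$$

It follows that $\alpha q_{p'}\le C\eta\delta_1$, and so $\alpha q_p\le C\eta\delta_k$. For small $\eta$, (21) therefore holds with $G=\{1,\dots,p\}$ and with 1 in place of $t$.

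*The noise reaches component $k$.* In all three cases we now have a covariance for which $\gamma_k\in V_m$ and each $\gamma_i$ has constant Fourier coefficients on $\mathcal B$. Put

$$Z_\nu=(E\gamma_k,\phi_\nu),\qquad\nu\in\mathcal B .$$

Given the scores $(X_i,\gamma_k)$, the $Z_\nu$ are independent $N(0,\sigma^2/n)$ variables, where $n\sigma^2$ has the $\chi^2_n$ distribution. Recall that both $K$ and $n$ are large when $P_0$ is large.

Let $\Xi=tT^{-1}-I$, defined on $V_p$ in Case 1 and on the coordinates in $G$ in Cases 2 and 3. By (20) or (21), $\|\Xi\|\le\delta_k/4$. On this subspace, (1) reads

$$\hat\Gamma f_k=\rho(I+\Xi)f_k,\qquad\rho=\tilde\lambda_k/t.\tag{22}$$

At a good outcome, take the inner product with $\gamma_k$ and use Lemma 2 to obtain

$$\lambda_k\{1+(\gamma_k,E(\gamma_k+w_k))\}=\rho\{1+(\Xi\gamma_k,f_k)\}.$$

The inner product on the left is at most $C\delta_k$ in absolute value, by (15), and that on the right is at most $\delta_k/2$. Hence $|\rho-\lambda_k|\le C\ell_k$, and

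$$\|\rho(I+\Xi)-I\|\le C\ell_k.\tag{23}$$

Next, Lemma 2 gives $\hat\Gamma f_k=\Gamma f_k+\lambda_k^{1/2}\Gamma^{1/2}E(\gamma_k+w_k)$. The ranges of $\Gamma-I$ and $\Gamma^{1/2}-I$ lie in the span of the $\gamma_i$. There is therefore a scalar $b$, which is zero in Case 1, such that

$$(\hat\Gamma f_k-f_k,\phi_\nu)=\lambda_k^{1/2}\{Z_\nu+b+(Ew_k,\phi_\nu)\},\qquad\nu\in\mathcal B.\tag{24}$$

Consider Cases 2 and 3. With probability at least $0.9$, at least $0.3K$ of the $Z_\nu$ exceed $1/(8\sqrt n)$ and at least $0.3K$ lie below $-1/(8\sqrt n)$. On this event, whatever the value of $b$ and whichever set $G$ occurs in (21),

$$\sum_{\nu\in G\cap\mathcal B}(Z_\nu+b)^2\ge\frac{K}{320\,n}.$$

The event contains a good outcome. Since $\Xi$ is diagonal and $f_k$ agrees with $e_k$ on $\mathcal B$, (22)–(24) give, at that outcome,

$$c(K/n)^{1/2}\le C\ell_k\lambda_k^{-1/2}\|e_k\|+\zeta\|w_k\|.\tag{25}$$

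In Case 1, let $F$ be the set of vectors in the span of $\{\phi_\nu:\nu\in\mathcal B\}$ that are perpendicular to $\Xi\gamma_k$. This is a nonrandom subspace of dimension at least $K-1$. With probability at least $0.9$, the projection of $\sum Z_\nu\phi_\nu$ onto $F$ has squared norm at least $cK/n$. Both $\gamma_k$ and $\Xi\gamma_k$ are perpendicular to $F$, so projecting (22) and (24) onto $F$ again gives (25) at some good outcome.

Finally, $\ell_k^2/\lambda_k=(n\varepsilon_k)^{-1}$, and $\|e_k\|^2\le2\eta^2K\varepsilon_k$ by (16). By Lemma 2, the right side of (25) is therefore at most $C(\eta+\zeta)(K/n)^{1/2}$. This is a contradiction when $\eta$ is small and $P_0$ is large. Proposition 2 follows, and with it Theorems 1 and 2. □

## 6. An example.

Take two components with a fixed common roughness bound, and let $n$ be large. The table gives the exact order of the price for three choices of eigenvalues. The condition $P_2r_2\le1$ holds in each row.

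| $\lambda_1$ | $\lambda_2$ | Silverman's norm, best $\alpha$ | Best permitted norm | Penalty (5) |
|---|---|---|---|---|
| $n^{1/4}$ | $2$ | $n^{1/25}$ | $n^{1/25}$ | $1$ |
| $n^{1/4}$ | $1+n^{-1/4}$ | $n^{7/100}$ | $n^{1/50}$ | $1$ |
| $2$ | $1+n^{-1/4}$ | $n^{3/100}$ | $1$ | $1$ |

In the first row, the loss is inherent in smoothing by choice of norm. Weakening the second component raises the price of the second-derivative norm but lowers that of the best norm, because the effective penalties $B/\delta_1$ and $B/\delta_2$ move apart. In the last row, the loss is due entirely to the order of the penalty.

The exponents are small, which is consistent with the practical success of a single smoothing parameter. In Silverman's grip force analysis the first and fourth estimated variances differ by a factor of about 50, and $50^{4/25}$ is about $1.9$. This figure is only indicative, since we have not evaluated the constants. We have also left open the optimal price when weak components and unequal roughness bounds occur together, though the upper bound of Proposition 1 applies to that case.
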